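\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\frob}{\mathrm F}
\newcommand{\FP}{\mathrm{FP}^{\Sigma_2^p}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\begin{document}

\title{Approximating the lattice programming gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a full-dimensional lattice $\Lambda\subset\Z^k$ and $l\in\Q^k_{>0}$, let $\gap(\Lambda,l)$ be the worst optimal value among the group problems
\[
\min\{l\cdot x: x\in(r+\Lambda)\cap\Z^k_{\ge0}\},\qquad r\in\Z^k.
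\]
Aliev proved that computing this number is NP-hard. We prove that it is NP-hard even to approximate it within a factor $(1-\epsilon)\ln\ln k$, and that computing it exactly is $\FP$-complete. Both results hold for unit costs and cyclic groups, and for Frobenius numbers. We also give lower and upper bounds for $\gap(\Lambda,l)$ whose ratio is $O((\ln k)^{9/2})$. They show that approximation within this ratio is in coNP.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

Take an integer program
\[
\min\{c\cdot x: Ax=b,\ x\in\Z^n_{\ge0}\}
\]
and an optimal basis of its linear relaxation. Gomory \cite{Gomory} observed that the basic variables can be eliminated once they are allowed to be negative. When the reduced costs are positive, what remains is a \emph{group problem}
\begin{equation}\label{group}
\min\{l\cdot x: x\in(r+\Lambda)\cap\Z^k_{\ge0}\},
\end{equation}
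where $\Lambda\subset\Z^k$ is a $k$-dimensional lattice, $l\in\Q^k_{>0}$ and $r\in\Z^k$. The maximum of (\ref{group}) over $r$ is the \emph{lattice programming gap} $\gap(\Lambda,l)$ of Ho\c{s}ten and Sturmfels \cite{HS}. Throughout, $k\ge2$, lattices are given by bases, and $\one=(1,\dots,1)$.

Aliev \cite[Theorem 1.1]{Aliev} showed that computing $\gap(\Lambda,l)$ is NP-hard. He deduced this from the theorem of Ram\'{\i}rez Alfons\'{\i}n \cite{RA} on the \emph{Frobenius number} $\frob(a)$, the largest integer outside the semigroup generated by coprime positive integers $a_1,\dots,a_{k+1}$. Matsubara \cite{Mat} later showed that comparing $\frob(a)$ with a given threshold is complete for the second level of the polynomial hierarchy; see Rothvoss \cite{Roth} for a short proof.

Further hardness results come from coding theory. If $\Lambda\supset2\Z^k$, then $\gap(\Lambda,\one)$ is the covering radius of the binary code $\Lambda/2\Z^k$, whose threshold problem is $\Pi_2^p$-complete by McLoughlin \cite{McL}. Guruswami, Micciancio and Regev \cite{GMR} proved that approximating this radius is $\Pi_2^p$-hard for some constant factor and NP-hard for every constant factor. They also excluded a factor $c\log\log k$, for some $c>0$, under the stronger hypothesis that NP has no algorithms of slightly superpolynomial running time. For recent work on covering radii see \cite{BM,BL,Val}.

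Our main result gives NP-hardness for a factor that grows with $k$. It applies to cyclic groups, which are the groups that arise from knapsack problems and from single-row relaxations.

\begin{theo}\label{approx}
Fix $\epsilon>0$. Given $\Lambda\subset\Z^k$ and a positive integer $t$, it is NP-hard under Karp reductions to distinguish
\[
\gap(\Lambda,\one)\le t\qquad\text{from}\qquad\gap(\Lambda,\one)>(1-\epsilon)(\ln\ln k)\,t .
\]
This holds for lattices with $\Z^k/\Lambda$ cyclic, and also for lattices containing $2\Z^k$. The same statement holds with $\frob(a_1,\dots,a_{k+1})$ in place of $\gap(\Lambda,\one)$.
\end{theo}

As in \cite{GMR}, we reduce from set cover with small sets. We establish the hardness of that problem for sets of almost logarithmic size, and we transfer it to cyclic groups by counting carries.

The second result classifies the exact problem. Let $\FP$ be the class of functions computable in polynomial time with a $\Sigma_2^p$ oracle. A \emph{metric reduction} \cite{Kre} is a polynomial-time reduction that evaluates the target function only once.

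\begin{theo}\label{exact}
Computing $\gap(\Lambda,l)$ is $\FP$-complete under metric reductions, even when $l=\one$ and $\Z^k/\Lambda$ is cyclic. So is computing $\frob(a)$.
\end{theo}

By \cite{McL,Mat}, one value of the gap can answer one $\Sigma_2^p$ query. Theorem \ref{exact} says that one value can answer polynomially many adaptive queries. It settles, for metric reductions, the question in \cite{Mat} of whether $\frob$ is complete for this class.

To see how far Theorem \ref{approx} could be extended, we turn to bounds for the gap. The lower and upper bounds in \cite{Aliev} have orders $\det(\Lambda)^{1/k}$ and $\det(\Lambda)$. Much closer bounds are known for $\gap(\Lambda,l)+\sum_il_i$, which is the covering radius of a simplex \cite[Lemma 3.1]{Aliev}. Indeed, Reis and Rothvoss \cite{RR} proved that the projection bounds of Kannan and Lov\'asz \cite{KL} determine any covering radius within a polylogarithmic factor; see \cite{LRR,Flat} for improvements. However, $\sum_il_i$ can be far larger than the gap, and then these bounds do not estimate the gap itself. We prove a discrete counterpart with no additive term.

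For $I\subset\{1,\dots,k\}$ let $\R^I$ be the corresponding coordinate subspace and let $\Lambda_I=\Lambda\cap\R^I$. The zero lattice has determinant $1$, and $|\cdot|$ is the Euclidean norm. Given $w>0$, put $I=I(w)=\{i:l_i\le w\}$. Call a linear surjection $V:\R^I\to\R^d$, $d\ge0$, \emph{$w$-admissible} if $V\Lambda_I$ is a lattice and $|Ve_i|\le l_i/w$ for all $i\in I$. Define
\[
\beta(w,V)=w\ln\left(\frac{\det\Lambda}{\det\Lambda_I}\cdot\frac{\det(V\Lambda_I)}{9^d}\right),
\]
and let $\beta^*$ be the supremum of $\beta(w,V)$ over all such pairs.

\begin{theo}\label{bounds}
There is an absolute constant $C$ such that, for all $\Lambda$ and $l$,
\[
\frac{\beta^*}{4\ln(k+1)}\le\gap(\Lambda,l)\le C(\ln k)^{7/2}\beta^* .
\]
\end{theo}

A logarithmic factor is needed on each side. If $l=\one$ and the $e_i$ represent the $k=2^m-1$ nonzero elements of $\Z^k/\Lambda\cong\Z_2^m$, then the gap is $1$ and $\beta^*\ge\ln(k+1)$. If $\Lambda=2\Z^k$ and $l_i=1/i$, then the gap exceeds $\ln k$ and $\beta^*\le\ln2$.

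\begin{coro}\label{conp}
For some absolute constant $C'$, the promise problem with yes-instances $\gap(\Lambda,l)\le t$ and no-instances $\gap(\Lambda,l)>C'(\ln k)^{9/2}t$, where $t\in\Q_{>0}$, is in coNP.
\end{coro}

Thus the factor in Theorem \ref{approx} cannot be raised to $C'(\ln k)^{9/2}$ unless $\mathrm{NP}=\mathrm{coNP}$. We leave the range between the two factors open. For the Euclidean covering radius, certificates of this kind go back to \cite{DR,RS}.

\section{$\gap(\Lambda,l)$, cyclic groups and Frobenius numbers}

Put $G=\Z^k/\Lambda$ and give the generator $g_i=e_i+\Lambda$ the cost $l_i$. Then $\gap(\Lambda,l)$ is the least $t$ such that every element of $G$ is a sum of generators of total cost at most $t$. Conversely, any list of generators of a product of cyclic groups, with zeros and repetitions allowed, determines its lattice of relations $\Lambda$. A basis of $\Lambda$ can be computed in polynomial time, so we describe instances by such lists. With $N=\det\Lambda$ we have $N\Z^k\subset\Lambda$, and therefore
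\begin{equation}\label{crude}
\gap(\Lambda,l)<N\sum_il_i .
\end{equation}

\begin{lemma}\label{frob}
Let $g_1,\dots,g_k\in\{0,\dots,N-1\}$ generate $\Z_N$, with lattice of relations $\Lambda$. Let $l\in\Z^k_{>0}$ and $P\in\Z_{>0}$. Put $a_i=PNl_i+g_i$ for $i\le k$, and $a_{k+1}=N$. Then
\[
PN\gap(\Lambda,l)\le\frob(a)+N\le(P+1)N\gap(\Lambda,l).
\]
\end{lemma}

\begin{proof}
Since $a_i\equiv g_i\pmod N$, the formula of Brauer and Shockley \cite{BS} (see also \cite[Section 4]{Aliev}) reads $\frob(a)+N=\gap(\Lambda,(a_1,\dots,a_k))$. It remains to note that $PNl_i\le a_i\le(P+1)Nl_i$.
\end{proof}

\begin{lemma}\label{unit}
Given $l\in\Z^k_{>0}$ and $\Lambda$ with $\Z^k/\Lambda$ cyclic, one can construct in polynomial time a lattice $\Lambda'$ with $\Z^k/\Lambda'$ cyclic such that $\gap(\Lambda,l)$ is computable in polynomial time from $\gap(\Lambda',\one)$.
\end{lemma}

\begin{proof}
Let $N=\det\Lambda$ and $P=kN\sum_il_i$. The numbers $u_i=Pl_i+i$ are distinct. Put
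\[
Q=N\prod_{i<j}|u_i-u_j|,\qquad m_i=Qu_i-1,\qquad\Lambda'=\diag(m)\Lambda .
\]
Each $m_i$ is coprime to $Q$. A prime dividing $m_i$ and $m_j$, $i\ne j$, would divide $Q(u_i-u_j)$ and hence $Q$. So $N,m_1,\dots,m_k$ are pairwise coprime. The abelian group $\Z^k/\Lambda'$ has a subgroup isomorphic to $\Z_N$ with quotient $\prod_i\Z_{m_i}$, so it is cyclic.

Write $x\in\Z^k$ uniquely as $\diag(m)y+z$ with $y,z$ integral and $0\le z_i<m_i$. Then $x\ge0$ if and only if $y\ge0$, and the classes $x+\Lambda'$ correspond bijectively to the pairs $(y+\Lambda,z)$. Hence
\[
\gap(\Lambda',\one)=\gap(\Lambda,m)+\sum_i(m_i-1).
\]
Finally, $QPl_i\le m_i\le Q(P+k)l_i$ and $P>k\gap(\Lambda,l)$ by (\ref{crude}). As $\gap(\Lambda,l)$ is an integer, it equals $\lfloor\gap(\Lambda,m)/(QP)\rfloor$.
\end{proof}

\section{$\gap(\Lambda,l)$ and set covers}

\begin{lemma}\label{carry}
Let $S_1,\dots,S_s$ be sets of size at most $B$ with union $\{0,\dots,n-1\}$, and let $\opt$ be the least number of them that cover this union.
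\begin{itemize}
\item[(i)] Generate $\Z_2^n$ by all vectors supported in some $S_j$. Then $\gap(\Lambda,\one)=\opt$.
\item[(ii)] Let $q=B^2+1$. Generate $\Z_{q^n}$ by all numbers $\sum_{e\in S_j}d_eq^e$ with $1\le j\le s$ and $0\le d_e<q$. Then
\[
\frac{\opt}{1+1/B}\le\gap(\Lambda,\one)\le\opt .
\]
\end{itemize}
In both cases $k\le s(B^2+1)^B$.
\end{lemma}

\begin{proof}
For the upper bounds, take an optimal cover and assign each position to one of its sets containing that position. This splits any vector, or any base $q$ expansion, into $\opt$ generators. In (i), which is the construction of \cite{GMR}, a representation of the all-ones vector yields a cover.

In (ii), write $-1\in\Z_{q^n}$ as a sum of $r\le\gap(\Lambda,\one)$ generators, and choose for each summand a set from which it arises. Let $\sigma_e$ be the sum of their digits in position $e$. The carries $c_0=0,c_1,\dots,c_n\in\Z_{\ge0}$ of the addition satisfy
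\[
\sigma_e+c_e=q-1+qc_{e+1},\qquad0\le e<n .
\]
Summing over $e$ gives $(q-1)\sum_ec_e\le\sum_e\sigma_e\le rB(q-1)$. If $e$ lies in none of the chosen sets, then $\sigma_e=0$, and so $c_e\ge q-1=B^2$. There are therefore at most $r/B$ such positions. Adding one set for each gives $\opt\le r+r/B$.
\end{proof}

\section{Proof of Theorem \ref{approx}}

Lemma \ref{carry} has polynomial cost when $B$ is slightly smaller than the logarithm of the input size. For constant $B$, Trevisan \cite{Tre} proved that set cover is hard to approximate within about $\ln B$. We need this for growing $B$ with a polynomial-time reduction. We obtain it by following the reductions of Feige \cite{Fei}, Moshkovitz \cite{Mos} and Dinur and Steurer \cite{DS}, while keeping track of the set sizes.

A \emph{projection game} consists of a bipartite multigraph $(U,W,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices by $\Sigma$ satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The \emph{value} of the game is the largest fraction of edges satisfied by a labelling. We use three known results.
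\begin{itemize}
\item[(A)] (Moshkovitz and Raz \cite{MR}.) There is an integer $c\ge1$ with the following property. For $0<\rho\le1/2$, possibly depending on $n$, a 3CNF formula of length $n$ can be transformed into a projection game with $\ln|\Sigma|\le\rho^{-c}$, in time polynomial in $n$ and $\exp(\rho^{-c})$. The value is $1$ if the formula is satisfiable and at most $\rho$ otherwise.
\item[(B)] (Dinur and Steurer \cite[Corollary 1.3]{DS}.) If a projection game has value at most $\rho$, then its $p$-fold parallel repetition has value at most $(4\rho)^{p/4}$. The repeated game has edge set $E^p$, alphabet $\Sigma^p$ and coordinatewise maps.
\item[(C)] For $0<\delta\le1/2$ there is $d=\delta^{-O(1)}$ such that, on any number of vertices, one can construct a $d$-regular multigraph whose normalised adjacency operator has norm at most $\delta$ on functions of mean zero. The time is polynomial in the size of the graph. (Add loops to constant-degree expanders and take powers; see \cite[Section 2]{Din}.)
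\end{itemize}

Fix a rational $\epsilon\in(0,1/2)$. Let $\varphi$ be a 3CNF formula of length $n$, where $n$ is large in terms of $\epsilon$, and put $m=\lceil(\ln n)^{1-\epsilon}\rceil$.

\begin{lemma}\label{game}
In polynomial time one can construct a projection game in which all vertices have the same degree $\Delta$, and both $\Delta$ and $|\Sigma|$ are $m^{o(1)}$. Its value is $1$ if $\varphi$ is satisfiable and at most $2(\ln m)^{-3}$ otherwise.
\end{lemma}

\begin{proof}
Apply (A) with $1/\rho=\lfloor(\ln m)^{1/(2c)}\rfloor$, and then (B) with $p=32c$. The resulting game has polynomial size and $|\Sigma|\le\exp(32c\sqrt{\ln m})=m^{o(1)}$. Its value is $1$ in the satisfiable case. Otherwise its value is $O((\ln m)^{-4})$, and so at most $(\ln m)^{-3}$.

Let $\delta=(\ln m)^{-3}/|\Sigma|$. For each vertex $x$, place a graph from (C) on the set $E_x$ of edges at $x$. Both vertex classes of the new game are copies of $E$. For each $e=(u,v)$, each neighbour $e'$ of $e$ in $E_u$ and each neighbour $e''$ of $e$ in $E_v$, insert an edge $(e',e'')$ with the map $\pi_e$. All degrees equal $\Delta=d^2=m^{o(1)}$, and value $1$ is preserved.

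Fix a labelling of the new game. For $e=(u,v)$, let $\mu_e$ be the distribution of the left label of a random neighbour of $e$ in $E_u$. Let $\mu_u$ be the distribution of the left label of a random element of $E_u$. Apply (C) to the centred indicator function of each label and sum over the labels. This shows that $|\mu_e-\mu_u|^2$ has average at most $\delta^2$ over $e\in E_u$. The average total variation distance is therefore at most $\delta|\Sigma|^{1/2}/2$. The same holds for the distributions $\nu_e,\nu_v$ of right labels.

The fraction of satisfied new edges is the average over $e$ of the probability that a pair drawn from $\mu_e\times\nu_e$ satisfies $e$. Replacing this distribution by $\mu_u\times\nu_v$ changes the average by at most $\delta|\Sigma|^{1/2}\le(\ln m)^{-3}$. After the replacement, the average is the expected fraction satisfied by a random labelling of the old game, so it is at most the old value.
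\end{proof}

\begin{lemma}\label{cover}
In polynomial time one can construct an integer $t$ and a set cover instance with sets of size at most $B$, where $B\ge m$ and $(B^2+1)^B\le n$. If $\varphi$ is satisfiable, then $\opt\le t$. Otherwise $\opt>(1-\epsilon)^5(\ln\ln n)\,t$.
\end{lemma}

\begin{proof}
Take the game of Lemma \ref{game}. Write $[m]=\{1,\dots,m\}$ and put
\[
t=|U|,\qquad D=\lceil1/\epsilon\rceil,\qquad h=\lfloor(1-\epsilon)(D-1)\ln m\rfloor .
\]
We first find maps $P_b:[m]\to[D]$, $b\in\Sigma$, such that no family of at most $h$ sets $P_b^{-1}(i)$ with pairwise different $b$ covers $[m]$. For independent uniformly random maps, a fixed family of this kind covers $[m]$ with probability at most
\[
\bigl(1-(1-1/D)^h\bigr)^m\le\exp(-m^\epsilon),
\]
since $1-1/D\ge e^{-1/(D-1)}$. There are at most $(D|\Sigma|+1)^h=\exp(O(\ln^2m))$ families, so suitable maps exist. Exhaustive search finds them in time $\exp(m^{1+o(1)})=n^{o(1)}$.

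The ground set consists of all tuples $(v,e_1,\dots,e_D,z)$, where $v\in W$, the $e_i$ are edges at $v$, and $z\in[m]$. For $u\in U$ and $\alpha\in\Sigma$, the set $S_{u,\alpha}$ contains this tuple if, for some $i$, the edge $e_i$ is incident with $u$, the label $b=\pi_{e_i}(\alpha)$ is defined, and $P_b(z)=i$. These sets have size at most $B=D\Delta^Dm=m^{1+o(1)}$, so $(B^2+1)^B\le n$.

Suppose that a labelling $\alpha(\cdot)$ satisfies every edge. Then the $t$ sets $S_{u,\alpha(u)}$ form a cover: for a given tuple use $i=P_{\alpha(v)}(z)$. In particular, if some tuple lies in no set, then $\varphi$ is unsatisfiable. In that case we output $n$ disjoint singletons and $t=1$ instead.

Now suppose that there is a cover by at most $(1-\epsilon)ht/D$ sets. Let $A_u$ consist of those $\alpha$ for which $S_{u,\alpha}$ is used. Choose $v$ uniformly, and then independent uniform edges $e_i=(u_i,v)$, $1\le i\le D$. By regularity, $\sum_i|A_{u_i}|$ has mean at most $(1-\epsilon)h$. So it is at most $h$ with probability at least $\epsilon$. In this event, the sets $P_b^{-1}(i)$ with $b\in\pi_{e_i}(A_{u_i})$ number at most $h$ and cover $[m]$. Hence some $b$ occurs for two different indices $i$. By symmetry and the union bound, with probability at least $\epsilon/D^2$ we have
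\[
|A_{u_1}|\le h,\qquad|A_{u_2}|\le h,\qquad\pi_{e_1}(A_{u_1})\cap\pi_{e_2}(A_{u_2})\ne\emptyset .
\]

Label each $u$ by a random element of $A_u$. Independently, label each $v$ by $\pi_e(\alpha)$, where $e=(u',v)$ is a random edge at $v$ and $\alpha\in A_{u'}$ is random. Use any label when these rules are undefined. The expected fraction of satisfied edges is at least $\epsilon/(D^2h^2)>2(\ln m)^{-3}$, so $\varphi$ is satisfiable. For unsatisfiable $\varphi$ we conclude that
\[
\opt/t>(1-\epsilon)h/D\ge(1-\epsilon)^3\ln m-1\ge(1-\epsilon)^5\ln\ln n .\qedhere
\]
\end{proof}

To prove the theorem, apply either part of Lemma \ref{carry} to the instance of Lemma \ref{cover}. This takes polynomial time. In particular $k\le n^{O(1)}$, so $\ln\ln k\le\ln\ln n+O(1)$. If $\varphi$ is satisfiable, then $\gap(\Lambda,\one)\le t$. Otherwise, for large $n$,
\[
\gap(\Lambda,\one)>(1-\epsilon)^6(\ln\ln k)\,t .
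\]
For the cyclic instance, Lemma \ref{frob} with $P=n$, together with $\gap(\Lambda,\one)\ge1$, gives
\[
(n-1)N\gap(\Lambda,\one)\le\frob(a)\le(n+1)N\gap(\Lambda,\one).
\]
With the threshold $(n+1)Nt$ we obtain the factor $(1-\epsilon)^7\ln\ln k$ for $\frob(a)$. Since $\epsilon$ can be arbitrarily small, the theorem follows.\qed

\section{Proof of Theorem \ref{exact}}

After scaling, we may assume that $l$ is integral. The inequality $\gap(\Lambda,l)\le t$ is a $\Pi_2^p$ statement, because $r$ and $x$ in (\ref{group}) can be restricted to $\{0,\dots,\det\Lambda-1\}^k$. By (\ref{crude}), binary search places the gap in $\FP$. The Brauer--Shockley formula then does the same for $\frob$.

For hardness we begin with Krentel's encoding of oracle answers \cite{Kre}. Consider a polynomial-time machine with oracle $\{z:\exists u\,\forall v\ R(z,u,v)\}$, and fix its input. We may assume that it runs in polynomial time and asks exactly $p$ queries whatever answers it receives, and that all strings $u,v$ have a common polynomial length. For $b\in\{0,1\}^p$, let $z_i(b)$ be the query asked after the answers $b_1,\dots,b_{i-1}$. For $x=(b,u_1,\dots,u_p)$ and $y=(v_1,\dots,v_p)$, put
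\[
\theta(x,y)=\begin{cases}\sum_i2^{p-i}b_i&\text{if $R(z_i(b),u_i,v_i)$ holds whenever $b_i=1$,}\\0&\text{otherwise.}\end{cases}
\]
Then $\theta^*=\max_x\min_y\theta(x,y)$ has the string $b^*$ of correct answers as its binary expansion. Indeed, $b^*$ with correct witnesses attains this number. Any lexicographically larger $b$ answers a false query positively at the first position where it differs from $b^*$, so its minimum is $0$. The output of the machine can be computed from $b^*$, so it suffices to recover $\theta^*$ from one gap.

Compute $\theta$ by a polynomial-size circuit in which all nodes, including the inputs, have fan-in and fan-out at most two. Introduce variables $\xi_1,\dots,\xi_n$ for the nodes and describe each gate by clauses. Each variable occurs in a bounded number of clauses, and the satisfying assignments are exactly the computations of the circuit. On these assignments $\theta=\sum_jw_j\xi_j$, where $w_j$ is a power of two for output nodes and is zero otherwise. Let $X$ be the set of indices of the inputs $x$, and let $H=1+\sum_jw_j$.

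We use a weighted form of the constructions in \cite{McL,GMR}. Assign distinct odd primes of polynomial magnitude to the variables and clauses. Let $G$ be the product of the cyclic groups of these orders. It has one coordinate for each variable and each clause, and it is cyclic.

For $1\le j\le n$ and $s\in\{0,1\}$, list as generators of \emph{type} $(j,s)$ all elements of $G$ with the following properties:
\begin{itemize}
\item they vanish outside coordinate $j$ and the clauses satisfied by setting $\xi_j=s$;
\item if $j\in X$, then coordinate $j$ equals $1$ when $s=1$, and differs from $1$ when $s=0$.
\end{itemize}
Give these generators the cost $H+sw_j$. The list has polynomial length. We claim that it generates $G$ and that
\begin{equation}\label{value}
\gap(\Lambda,l)=nH+\theta^* .
\end{equation}

Let $g\in G$. For $j\in X$, put $\xi_j=1$ exactly when coordinate $j$ of $g$ is $1$. Extend this to a satisfying assignment with $\sum_jw_j\xi_j\le\theta^*$. Assign each clause to one variable that satisfies it. For each $j$, the restriction of $g$ to coordinate $j$ and the clauses assigned to $j$ is a generator of type $(j,\xi_j)$. These generators sum to $g$ and cost at most $nH+\theta^*$.

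Conversely, let $x$ attain $\theta^*$. Let $g$ have coordinate $2$ at those $j\in X$ with $x_j=0$, and coordinate $1$ everywhere else. A representation of $g$ uses, for every $j$, a generator of type $(j,0)$ or $(j,1)$. If it has more than $n$ summands, it costs at least $(n+1)H>nH+\theta^*$. If it has exactly $n$, their types define an assignment that extends $x$. This assignment satisfies every clause, since all clause coordinates of $g$ are nonzero. The cost is then at least $nH+\min_y\theta(x,y)=nH+\theta^*$. This proves (\ref{value}).

Lemma \ref{unit} now gives hardness for unit costs. For Frobenius numbers, identify $G$ with $\Z_N$ by the Chinese remainder theorem and apply Lemma \ref{frob} with $P=N\sum_il_i$. By (\ref{crude}), we have $\gap(\Lambda,l)=\lfloor(\frob(a)+N)/(PN)\rfloor$.\qed

\section{Proof of Theorem \ref{bounds}}

For $T\subset\{1,\dots,k\}$, let $G_T$ be the subgroup of $G$ generated by the $g_i$, $i\in T$. Then $G_T\cong\Z^T/\Lambda_T$, so $[G:G_T]=\det\Lambda/\det\Lambda_T$.

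\subsection*{The lower bound}
Let $V$ be $w$-admissible, and put $I=I(w)$ and $\tau=\gap(\Lambda,l)/w$. Call a nonnegative integer vector \emph{heavy} if it is supported outside $I$ and has cost at most $\tau w$. Its coordinate sum is at most $\tau$, so there are at most $(k+1)^\tau$ heavy vectors. Hence some coset of $G_I$ contains the classes of at most $(k+1)^\tau/[G:G_I]$ of them.

Every element of this coset is represented by one of these heavy vectors plus a vector $x\in\Z^I_{\ge0}$ of cost at most $\tau w$. Translate the coset to $G_I$ and apply $V$. We find that, modulo $V\Lambda_I$, the set $V\Z^I$ is covered by at most $(k+1)^\tau/[G:G_I]$ translates of
\[
K=\tau\conv(\{0\}\cup\{u_i:i\in I\}),\qquad u_i=(w/l_i)Ve_i,\quad|u_i|\le1 .
\]

The set $K$ is covered by at most $(k+1)^{2\tau}$ balls of radius $\sqrt{\tau+1}$. For $\tau\le1$ one ball suffices. For $\tau>1$ we use Maurey's sampling argument. With $m=\lceil\tau\rceil\le2\tau$, each point of $K$ is the mean of a sum of $m$ independent random vectors taking values among $0$ and the $u_i$. The sum has variance at most $m$. So the point is within $\sqrt m$ of one of the at most $(k+1)^m$ possible sums.

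The group $V\Z^I$ contains $d$ independent vectors of length at most $1$. By nearest-plane rounding, every point of $\R^d$ is within $\sqrt d/2$ of it. Thus $\R^d/V\Lambda_I$ is covered by at most $(k+1)^{3\tau}/[G:G_I]$ balls of radius $\varrho=\sqrt{\tau+1}+\sqrt d/2$. For $d\ge1$, comparison with the Gaussian integral bounds the volume of such a ball by
\[
(2\pi)^{d/2}e^{\varrho^2/2}\le(2\pi)^{d/2}e^{\tau+1+d/4}\le9^de^\tau .
\]
The bound $9^de^\tau$ also holds for $d=0$. Comparing volumes gives
\[
\beta(w,V)\le w\tau(3\ln(k+1)+1)\le4\ln(k+1)\gap(\Lambda,l).
\]

\subsection*{The upper bound}
We construct a cheap box, in a suitable set of coordinates, that meets every residue class. The covering criterion is the following standard consequence of the reverse Minkowski theorem.

\begin{lemma}\label{box}
Let $L\subset\R^n$ be a full-dimensional lattice all of whose sublattices, of every rank, have determinant at least $1$. Then its dual satisfies $L^*+[-a,a]^n=\R^n$ for some $a=O((\ln2n)^{3/2})$.
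\end{lemma}

\begin{proof}
Regev and Stephens-Davidowitz \cite{RS} proved that the hypothesis implies $\sum_{y\in L}e^{-\pi\sigma^2|y|^2}\le3/2$ for some $\sigma=O(\ln2n)$. Poisson summation gives
\[
\Theta(z):=\sum_{x\in L^*+z}e^{-\pi|x|^2/\sigma^2}=\sigma^n\det L\sum_{y\in L}e^{-\pi\sigma^2|y|^2}\cos(2\pi y\cdot z).
\]
Hence $\Theta(z')\le3\Theta(z)$ for all $z,z'$. Let $a=\sigma\sqrt{\ln(7n)/\pi}$. If $\pm x_i\ge a$, then $|x|^2\ge|x\mp ae_i|^2+a^2$. So the points outside $[-a,a]^n$ contribute at most $6ne^{-\pi a^2/\sigma^2}\Theta(z)=\frac67\Theta(z)$. Therefore $L^*+z$ meets the cube.
\end{proof}

A \emph{state} is a set $T\subset\{1,\dots,k\}$ with weights $\omega_i\ge1$, $i\in T$. Its \emph{cost} is $\sum_{i\in T}\omega_il_i$. Let $\Lambda_T^*\subset\R^T$ be the dual of $\Lambda_T$ for the standard pairing. A vector $y$ belongs to $\Lambda_T^*$ exactly when there is a character $\chi_y:G_T\to\R/\Z$ with $\chi_y(g_i)\equiv y_i$ for $i\in T$.

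We measure sublattices $M\subset\Lambda_T^*$, of any rank, in the norm $\|y\|^2=\sum_i\omega_i^2y_i^2$. For $\lambda>0$ define
\[
\delta_\lambda(M)=\rank(M)\ln\lambda-\ln\det M,\qquad\Psi(\lambda)=\ln[G:G_T]+\max_M\delta_\lambda(M).
\]
The maximum exists because only finitely many sublattices have determinant below a given bound. It is nonnegative because $M=\{0\}$ is allowed.

A \emph{lift} of an index $s$ on $M$ is a linear functional $f$ on the span of $M$ with the following property. If $s\in T$, then $f(y)=y_s$. If $s\notin T$, then $g_s\in G_T$ and $f(y)\equiv\chi_y(g_s)\pmod1$ for all $y\in M$. In particular, there is no lift when $g_s\notin G_T$. An index $s\in I(w)$ is \emph{violated} for $(M,w)$ if it has no lift on $M$ with $\|f\|\le l_s/w$.

\begin{lemma}\label{cert}
Let $T\subset I(w)$ and $\lambda\le1/9$, and let $M_0$ maximise $\delta_\lambda$. If no index is violated for $(M_0,w)$, then some $w$-admissible $V$ has $\beta(w,V)\ge w\Psi(\lambda)$.
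\end{lemma}

\begin{proof}
Put $I=I(w)$ and choose lifts $f_s$ with $\|f_s\|\le l_s/w$ for $s\in I$. Their existence implies $G_I=G_T$. Let $y^1,\dots,y^d$ be a basis of $M_0$ with Gram matrix $Q$, and let $Y$ be the $d\times|I|$ matrix with entries $f_s(y^j)$.

The columns of $Y$ indexed by $T$ already have rank $d$. Its $j$th row represents the character $\chi_{y^j}$ of $G_I$, so $Y\Lambda_I\subset\Z^d$. For $V=Q^{-1/2}Y$ we have $|Ve_s|=\|f_s\|$, so $V$ is $w$-admissible. Also $\det(V\Lambda_I)\ge(\det Q)^{-1/2}=1/\det M_0$. Therefore
\begin{equation}\label{certvalue}
\beta(w,V)\ge w\ln\frac{[G:G_I]}{9^d\sqrt{\det Q}}\ge w\Psi(\lambda).\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{step}
Let $0<\eta\le1/4$ and $\lambda\le1/2$, and let $M_0$ maximise $\delta_{\lambda'}$, where $\lambda'=e^{-\eta}\lambda$. Let $s$ be violated for $(M_0,w)$. If $s\in T$, assume that $\omega_s\le w/(2l_s)$. Then replacing $T$ by $T'=T\cup\{s\}$ and setting $\omega_s=w/l_s$ lowers $\Psi(\lambda)$ by at least $\eta$.
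\end{lemma}

\begin{proof}
Let $\Phi$ be the maximum of $\delta_\lambda$ in the old state. We first show that in this state
\begin{equation}\label{stable}
\delta_\lambda(M)\le\Phi-\eta\qquad\text{whenever }M\not\supset M_0 .
\end{equation}
If $M+M_0$ has the same rank as $M$, it contains $M$ with index at least $2$, and $\delta_\lambda(M+M_0)\ge\delta_\lambda(M)+\ln2$. Suppose that it has larger rank. The classical inequality
\[
\det(M+M_0)\det(M\cap M_0)\le\det M\det M_0,
\]
which underlies the canonical filtration of Stuhler and Grayson \cite{Gra}, gives
\[
\delta_{\lambda'}(M+M_0)-\delta_{\lambda'}(M)\ge\delta_{\lambda'}(M_0)-\delta_{\lambda'}(M\cap M_0)\ge0 .
\]
Since $\delta_\lambda=\delta_{\lambda'}+\eta\rank$, we get $\delta_\lambda(M+M_0)\ge\delta_\lambda(M)+\eta$. This proves (\ref{stable}).

We also use the following identity. If $f$ is a linear functional on the span of $M$ and $\kappa\ge0$, then adding $\kappa f(y)^2$ to the squared norm multiplies $\det M$ by $(1+\kappa\|f\|^2)^{1/2}$.

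Suppose that $s\in T$. The lattice is unchanged, and $\omega_s^2$ increases by at least $\frac34(w/l_s)^2$. No determinant decreases, so (\ref{stable}) remains true. If $M\supset M_0$, the functional $y\mapsto y_s$ has old norm greater than $l_s/w$ on the span of $M$. So $\delta_\lambda(M)$ drops by at least $\frac12\ln\frac74>\frac14$. This settles the case $s\in T$.

Suppose that $s\notin T$, and put $q=[G_{T'}:G_T]$. The index term of $\Psi$ drops by $\ln q$. Deleting coordinate $s$ is an orthogonal projection that maps $\Lambda_{T'}^*$ into $\Lambda_T^*$, with kernel $q^{-1}\Z e_s$. Let $M'\subset\Lambda_{T'}^*$ have image $M$. We must show that
\begin{equation}\label{goal}
\delta_\lambda(M')-\ln q\le\Phi-\eta .
\end{equation}
If $M'$ meets the kernel nontrivially, then $\rank M'=\rank M+1$ and $\det M'\ge(\omega_s/q)\det M$. The left side of (\ref{goal}) is then at most $\Phi+\ln(\lambda/\omega_s)\le\Phi-\ln2$.

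Otherwise $M'$ is the graph of a linear functional $f$ over $M$, and
\[
\delta_\lambda(M')=\delta_\lambda(M)-\tfrac12\ln(1+\omega_s^2\|f\|^2).
\]
Now (\ref{goal}) is immediate if $q\ge2$, and it follows from (\ref{stable}) if $M\not\supset M_0$. In the remaining case, $f$ restricts to a lift of $s$ on $M_0$. Hence $\omega_s\|f\|>1$, and (\ref{goal}) follows from $\frac12\ln2>\frac14$.
\end{proof}

Fix a rational $R>0$ and put
\[
J=\lceil\log_2k\rceil+3,\qquad\eta=\frac1J,\qquad w_j=\frac{2^jR}{k},\qquad\lambda_j=\frac{e^{-j\eta}}9\qquad(0\le j\le J).
\]
Start with $T=I(w_0)$ and $\omega_i=w_0/l_i$, a state of cost at most $R$. We proceed in stages $j=0,\dots,J$. In stage $j$, choose a maximiser $M_0$ of $\delta_{\lambda_j}$. If some $s$ is violated for $(M_0,w_j)$, add it to $T$, set $\omega_s=w_j/l_s$, and repeat with a new maximiser. The stage ends when no index is violated. If at that moment $w_j\Psi(\lambda_j)>R$, we \emph{abort}. In that case Lemma \ref{cert} gives $\beta^*>R$.

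During stage $j$ we have $T\subset I(w_j)$, and each $\omega_il_i$ is one of $w_0,\dots,w_j$. An index $i\in T$ with $\omega_il_i=w_j$ is not violated, since its coordinate functional has norm at most $1/\omega_i$. So stage $0$ makes no update, and every later update meets the condition on $\omega_s$ in Lemma \ref{step}.

If we do not abort after stage $j<J$, then $\Psi(\lambda_j)\le R/w_j$. Each update in stage $j+1$ lowers this nonnegative number by at least $1/J$, by Lemma \ref{step}. That stage therefore ends after at most $RJ/w_j$ updates, each of which adds at most $2w_j$ to the cost.

Suppose that we never abort. The final state has cost at most $(1+2J^2)R$ and satisfies $\Psi(\lambda_J)\le k/2^J\le1/8$. Consequently $G_T=G$, and every nonzero $M\subset\Lambda_T^*$ has
\[
\det M\ge e^{-1/8}(9e)^{-\rank M}\ge30^{-\rank M}.
\]
If $T$ is empty, the gap is $0$. Otherwise apply Lemma \ref{box} to $L=30\diag(\omega)\Lambda_T^*$. It shows that the translates of the box $\prod_{i\in T}[0,60a\omega_i]$ by $\Lambda_T$ cover $\R^T$. In particular, this box contains a representative of every element of $\Z^T/\Lambda_T\cong G$. Hence
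\begin{equation}\label{final}
\gap(\Lambda,l)\le60a(1+2J^2)R\le C(\ln k)^{7/2}R .
\end{equation}
We cannot abort when $R>\beta^*$. Letting $R$ decrease to $\beta^*\ge0$ completes the proof.\qed

\section{Proof of Corollary \ref{conp}}

Put $R=8t\lceil\log_2(k+1)\rceil$. If $C'$ is large enough, (\ref{final}) fails for every no-instance, so the procedure above aborts at some $w=w_j$. The certificate is the triple $(w,Y,Q)$ from the proof of Lemma \ref{cert}.

We check that it can be chosen of polynomial size. The number $w$ and the weights $\omega_i$ are rationals of polynomial size. With $N=\det\Lambda$, the entries of $Y$ and of the vectors of $M_0$ lie in $N^{-1}\Z$. Thus nonzero vectors of $M_0$ have norm at least $1/N$. Also $\det M_0\le1$, because $\delta_{\lambda_j}(M_0)\ge0$. An LLL-reduced basis of $M_0$ has $\prod_i\|y^i\|\le2^{d^2}\det M_0$, so each of its vectors has norm at most $2^{d^2}N^d$. Since $\|f_s\|\le1$, the same number bounds the entries of $Y$. Hence $Y$ and $Q$ have polynomial size.

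The verifier puts $I=I(w)$. It checks that $Q$ is positive definite, that $Y$ has rank $d$, that $Y\Lambda_I\subset\Z^d$, and that each column $Y_s$ satisfies $Y_s^{\mathsf T}Q^{-1}Y_s\le(l_s/w)^2$. It then evaluates the middle term of (\ref{certvalue}) with error at most $R/4$, and accepts if the result exceeds $3R/4$. All of this takes polynomial time, and the certificate described above is accepted.

Conversely, acceptance implies that $V=Q^{-1/2}Y$ is $w$-admissible with $\beta(w,V)>R/2$. The lower bound of Theorem \ref{bounds} then gives $\gap(\Lambda,l)>t$.\qed

\end{document}
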